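# Which Description Logics Are Pac-Learnable? A Classification for Arbitrary Constructors

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify description logics by their learnability from individuals. The constructors need not come from a fixed list: any polynomial-time operator is allowed. The main result is a trichotomy for logics that contain `AND` and, on at least one unconstrained role, `ALL`. Such a logic is pac-learnable if it has two semantic properties, *conjunctivity* and *coherence*. It is as hard as DNF if it has only the first, and as hard as Boolean formulas otherwise. It follows that, if factoring is hard, C-CLASSIC is maximal: on trees, the only downward-looking constructors that can be added to it are tests and abbreviations. We also classify all logics whose constructors inspect only immediate fillers, with or without `ALL`, and all logics at a fixed nesting depth.

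## 1 INTRODUCTION

The designer of a description logic chooses a set of constructors and pays for the choice in computation. For deduction the price of each common constructor is known. For induction much less is known.

Cohen and Hirsh [1994a] set out to find which description logics are learnable in Valiant's [1984] model. They proved that C-CLASSIC is learnable when examples are descriptions. They then argued that examples should often be *individuals*, and handled these by unfolding each one to a fixed depth. Later work found particular logics that are hard to learn. Such results cannot say whether some other constructor, perhaps one not yet proposed, gives a more expressive learnable logic.

In this paper we answer that question for learning from individuals. We first give a learning algorithm for every logic that is conjunctive and coherent. We then show that for logics with `ALL` both conditions are necessary, whatever the other constructors are, unless factoring is easy. Next we drop `ALL` and classify the logics built from arbitrary quantifiers over role fillers, both on trees and on arbitrary knowledge bases. Here a second learnable family appears. Finally, we determine what is gained by fixing the depth.

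## 2 BACKGROUND

### 2.1 DESCRIPTION LOGICS

A *frame* is a finite set of individuals with a distinguished *root*, together with any further information about them, such as role fillers, names and numbers. Frames are encoded as strings that list their individuals. An *example* is a frame together with an extension for each primitive, and it stands for its root. Each learning problem has finitely many primitives, but their number is not bounded in advance.

A *constructor* of arity $k$ is a polynomial-time function that takes a frame and $k$ sets of its individuals, and returns a set of its individuals. A constructor of arity zero is a *test*. For instance, `(ALL r C)` holds of the individuals all of whose `r`-fillers are in `C`, and `(SOMEC r C)` holds of those with some `r`-filler in `C`. The restrictions `AT-LEAST`, `AT-MOST`, `MIN`, `MAX`, `FILLS` and `ONE-OF` are tests. C-CLASSIC consists of `AND`, `ALL` and these tests.

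A *logic* $\Lambda=(\Phi,\mathcal K)$ is a finite set $\Phi$ of constructors and a nonempty class $\mathcal K$ of frames. Its *descriptions* are built from primitives, `THING` and `NOTHING` using `AND` and $\Phi$. The size of a description is its number of symbols. An example *satisfies* a description if its root is in the description's extension. We write $C\sqcap D$ for `(AND C D)`, and $C\equiv D$ if the same examples satisfy both.

### 2.2 NORMALIZING DESCRIPTIONS

Fix a description $D$ and a frame $a$. Whether an example on $a$ satisfies $D$ is a Boolean function $D[a]$ of the *facts* "$y\in p$", where $y$ is an individual and $p$ a primitive. A Boolean function is *conjunctive* if it is constantly false or is a conjunction, possibly empty, of unnegated variables. A logic is **conjunctive** if every $D[a]$ is.

A *view* is a constructor with one chosen argument. For the view $\gamma=(F,i)$, let $\gamma C$ be $F$ applied to $C$ in position $i$ and to `THING` elsewhere. Let $\Gamma$ be the set of views. A *word* $w=\gamma_1\cdots\gamma_d$ acts by $wC=\gamma_1(\cdots(\gamma_dC))$. An *end* is a primitive, a test, `THING` or `NOTHING`. A *chain* is a description $wE$ in which $E$ is an end.

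Suppose the logic is conjunctive, and let $p$ be a primitive. If $(wp)[a]$ is constantly false, we say that $w$ *rejects* $a$. Otherwise $(wp)[a]$ is the conjunction of the facts "$y\in p$" for $y$ in some set $R_w(a)$. We then say that $w$ *accepts* $a$ and *reaches* the members of $R_w(a)$. Constructors see only the extensions of their arguments, so for every $C$,

$$\text{an example on } a \text{ satisfies } wC \iff w \text{ accepts } a \text{ and every } y\in R_w(a) \text{ is in } C. \tag{1}$$

In particular, every prefix of an accepting word accepts. Acceptance and $R_w(a)$ can be computed in polynomial time, by evaluating $wp$ with $p$ false at no more than one individual.

**Lemma 1** *In a conjunctive logic, a description of size $s$ can be converted in polynomial time to an equivalent conjunction of at most $s$ chains, whose words have length at most $s$.*

**Proof:** Let $u$ be any word. By (1), $u(C\sqcap D)\equiv uC\sqcap uD$.

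Now let $F$ have arity $k\ge1$, and let $q_1,\ldots,q_k$ be distinct primitives. The function $(uF(q_1,\ldots,q_k))[a]$ is conjunctive. It is therefore the conjunction, over $i$, of the functions obtained from it by making every $q_j$ with $j\ne i$ true everywhere. Giving $q_i$ the extension of $C_i$ yields

$$uF(C_1,\ldots,C_k)\equiv u(F,1)C_1\sqcap\cdots\sqcap u(F,k)C_k. \tag{2}$$

Applying these two rules from the top down produces one chain for each leaf of the description. ■

Two words $u,v$ *meet* if $R_u(a)\cap R_v(a)\neq\emptyset$ for some frame $a$ that both accept. They are *compatible* if $R_u(a)=R_v(a)$ for every frame $a$ that both accept. A conjunctive logic is **coherent** if any two words that meet are compatible.

For example, take trees in which each edge carries one role. The logic with `ALL` and any tests is coherent, because only one sequence of roles leads from the root to a given individual.

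### 2.3 PAC-LEARNABILITY

A learner is given $\epsilon$, $\delta$, a bound $n_t$ on the size of the target description, and a bound $n_e$ on the size of examples. It draws examples from an unknown distribution, labeled by the target. A logic is *pac-learnable* if some learner, for every target and distribution, runs in time polynomial in $1/\epsilon,1/\delta,n_t,n_e$ and with probability at least $1-\delta$ outputs a description of error at most $\epsilon$. The logic is *predictable* if this can be done with arbitrary circuits as hypotheses. Pac-learnable logics are predictable.

We use prediction-preserving reductions [Pitt and Warmuth, 1990]. Given the size bounds, such a reduction maps examples to examples in polynomial time, without knowing the target. Each target must correspond to a target of polynomial size that gives the mapped examples the same labels. We also allow all labels to be complemented.

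A logic is *DNF-hard* if DNF reduces to it, and *DNF-equivalent* if it also reduces to DNF. It is *formula-hard* if the class of Boolean formulas reduces to it.

### 2.4 RELEVANT PREVIOUS RESULTS

Cohen and Hirsh [1994a; 1994b] obtained their positive results by computing least common subsumers, and showed that `SAME-AS` makes learning hard. Frazier and Pitt [1996] learned CLASSIC with subsumption and equivalence queries. Cohen [1998] proved that a string is hard to predict from automata that accept or reject it, and applied this to CLASSIC. We reuse his argument in Section 5.3.

Hardness results for existential restrictions are due to Haussler [1989], Kietz [1993] and ten Cate *et al.* [2024a]. Expressive logics can be learned from few examples if running time is ignored [Funk *et al.*, 2026].

The closest classifications of pac-learnability concern propositional formulas over an arbitrary basis [Dalmau, 1999; ten Cate, 2026]. For modal and description logics there are classifications of characterizability by examples and of learnability with membership queries, for fragments built from the standard modal operators [ten Cate *et al.*, 2024b; Bezhanishvili *et al.*, 2026]. We know of no classification of learning from random examples that allows arbitrary constructors.

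We rely on the following results.

- **Occam's razor** [Blumer *et al.*, 1987]. A polynomial-time algorithm is a pac-learner if, on $m$ examples, it returns a consistent hypothesis of length polynomial in $n_t$, $n_e$ and $\log m$.
- **Formulas** [Kearns and Valiant, 1994]. Boolean formulas are not predictable unless Blum integers can be factored in probabilistic polynomial time. We say *factoring is hard* if they cannot. This implies $NP\neq RP$.
- **DNF** [Alekhnovich *et al.*, 2008]. DNF is not pac-learnable with DNF hypotheses unless $NP=RP$.
- **Few terms** [Daniely and Vardi, 2021]. Suppose that for every $s>1$, Goldreich's generator with some predicate of constant arity stretches $n$ bits to $n^s$ bits with distinguishing advantage at most $1/3$. Then $q(n)$-term DNF is not predictable for any $q(n)\to\infty$. We call this hypothesis the *local generator assumption*.

## 3 COHERENT LOGICS ARE PAC-LEARNABLE

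By Lemma 1, a natural hypothesis is the conjunction of all short chains that the positive examples satisfy. There may be exponentially many of these, even in a coherent logic.

For example, let frames be finite sets of squares of a grid. Take the constructor "the square to the north exists and is in $C$" and its three rotations. An accepting word reaches only the square given by its net displacement, so this logic is coherent. Yet a board of $O(d^2)$ squares can be accepted by all $4^d$ words of length $d$.

We therefore keep only representative words. Given the positive examples $S^+$, call a word *live* if it accepts all of them and reaches an individual in at least one. A *basis* is a set $B$ of live words of length at most $n_t$ such that:

- the empty word is in $B$;
- if $u\in B$, $|u|<n_t$ and $u\gamma$ is live, then $u\gamma$ is compatible with some $v\in B$ of length at most $|u|+1$.

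The algorithm BASISLEARN has three steps. The last is the greedy cover of Haussler [1988], which Cohen and Hirsh [1994a] also use to shorten descriptions.

1. If $S^+$ is empty, return `NOTHING`. Otherwise compute a basis $B$.
2. Form all chains $uE$ and $u\gamma E$ with $u\in B$, $\gamma\in\Gamma$ and $E$ an end. Those satisfied by every positive example are the *candidates*.
3. Repeatedly choose the candidate that excludes the most remaining negative examples. When no negative example remains, return the conjunction of the chosen candidates.

**Lemma 2** *If a logic is conjunctive and a basis can be computed in polynomial time, then* BASISLEARN *pac-learns it.*

**Proof:** We claim that if $u\in B$, $|u|+|w|\le n_t$, and all positive examples satisfy $uwE$, then some set of at most $|w|+1$ candidates implies $uwE$. We use induction on $|w|$. If $w$ is empty, $uE$ is itself a candidate.

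Let $w=\gamma w'$. The word $u\gamma$ accepts all positive examples. If it is not live, then $u\gamma\,\texttt{NOTHING}$ is a candidate, and it implies $uwE$ by (1).

If $u\gamma$ is live, take a compatible $v\in B$ with $|v|\le|u|+1$. By (1), the chains $u\gamma w'E$ and $vw'E$ agree on every frame accepted by both $u\gamma$ and $v$. Hence all positive examples satisfy $vw'E$, and by induction at most $|w'|+1$ candidates imply it. Add the candidate $u\gamma\,\texttt{THING}$. An example satisfying all these candidates is accepted by both words and satisfies $vw'E$, so it satisfies $uwE$. This proves the claim.

By the claim and Lemma 1, some set of at most $K=n_t(n_t+1)$ candidates implies the target, and so excludes every negative example. On $m$ examples, Step 3 therefore chooses at most $K\ln m+1$ candidates. Each has size $O(n_t)$, and Occam's razor applies. ■

**Theorem 1** *Every coherent logic is pac-learnable.*

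**Proof:** Build $B$ breadth first from the empty word, up to length $n_t$. Consider each live extension $u\gamma$ of a word already kept. If it reaches an individual of a positive example that some kept word $v$ also reaches, discard it. In that case $u\gamma$ and $v$ meet, so they are compatible, and $|v|\le|u|+1$. Otherwise keep $u\gamma$.

The result is a basis. Its words reach disjoint nonempty sets, so $|B|$ is at most the total number of individuals in $S^+$. Lemma 2 applies. ■

The proof also accommodates the infinitely many tests of C-CLASSIC. For each $u\in B$, use as ends the tightest restrictions of each kind that hold of everything $u$ reaches in $S^+$. As in [Cohen and Hirsh, 1994a], omit large `ONE-OF` restrictions, here those with more than $n_t$ members. The ends that remain have polynomial size, and they suffice for the base case of the claim in Lemma 2.

## 4 LOGICS THAT CONTAIN ALL

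### 4.1 THE TRICHOTOMY

A description logic normally provides `ALL` for every role name, while a finite set of constructors mentions only finitely many names. So `ALL` is available on some role, say `part`, that the other constructors ignore.

Formally, the *nesting* $\Lambda^*$ of a logic $\Lambda=(\Phi,\mathcal K)$ is defined as follows. A frame of $\Lambda^*$ is a finite rooted tree of *modules*, each a copy of a frame in $\mathcal K$. Its root is the root of the top module. Every other module *hangs from* one individual of its parent module, meaning that its root is a `part`-filler of that individual. The constructors in $\Phi$ act on each module separately. There is one new constructor, `(ALL part C)`, which we write $\pi C$.

Nothing is assumed about $\mathcal K$ or $\Phi$ beyond Section 2.1. Modules may contain cycles, and constructors may use inverse roles, transitive closure, counting or fixed points. Our main result is the following.

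**Theorem 2** *Let $\Lambda$ be any logic.*

*(a) If $\Lambda$ is coherent, then $\Lambda^*$ is pac-learnable.*

*(b) If $\Lambda$ is conjunctive but not coherent, then $\Lambda^*$ is DNF-hard, and it is not pac-learnable unless $NP=RP$.*

*(c) If $\Lambda$ is not conjunctive, then $\Lambda^*$ is formula-hard.*

*Hence, if factoring is hard, $\Lambda^*$ is pac-learnable if and only if $\Lambda$ is coherent. Under the local generator assumption, the same condition characterizes predictability.*

The proof uses two lemmas, which are needed again in Section 5.

### 4.2 TWO SOURCES OF HARDNESS

**Lemma 3** *Suppose a conjunctive logic has a polynomial-time map $x\mapsto e(x)$ from $\{0,1\}^n$ to examples such that:*

*(i) for each $I\subseteq\{1,\ldots,n\}$, some chain of size $O(n)$ holds of $e(x)$ exactly when $\bigvee_{i\in I}x_i$ is true;*

*(ii) for every chain, a DNF formula in $x$ stating that it fails on $e(x)$ can be found in polynomial time.*

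*Then the logic is DNF-hard, and it is not pac-learnable unless $NP=RP$.*

**Proof:** The complement of a DNF formula in $x$ is a conjunction of monotone clauses in the $2n$ bits $(x,\neg x)$. By (i), a description of polynomial size computes it on $e(x,\neg x)$. This is the reduction.

A pac-learner would return a description. By Lemma 1 and (ii), the complement of that description can be converted to a DNF formula in $x$ with the same error. DNF would then be learnable with DNF hypotheses. ■

A *restriction* of a Boolean function fixes some of its variables. A function that is not monotone has a restriction $\neg z$. A monotone function is the conjunction of its minimal clauses. If one of these has at least $q$ variables, the function has a restriction $z_1\vee\cdots\vee z_q$: set the variables outside the clause to 1, and all but $q$ of those inside to 0. Thus every non-conjunctive function has a restriction $\neg z$ or $z\vee z'$.

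A *gate* for a logic consists of a description $G(q_1,\ldots,q_k)$, a Boolean function $f$ of variables $z_{ij}$ ($i\le k$, $j\le m$), and frames $t_0,t_1,\ldots$ with these properties:

- $t_d$ can be built in time $2^{O(d)}$, and $t_{d+1}$ contains $m$ disjoint copies of $t_d$;
- for all descriptions $C_1,\ldots,C_k$, an example on $t_{d+1}$ satisfies $G(C_1,\ldots,C_k)$ exactly when $f(z)=1$, where $z_{ij}$ says whether the example induced on copy $j$ satisfies $C_i$.

**Lemma 4** *A logic that has a gate with non-conjunctive $f$ is formula-hard.*

**Proof:** Fix a restriction of $f$ of the form $\neg z_{ij}$ or $z_{ij}\vee z_{i'j'}$. Let $A_0$ be a variable. According to the case, let $A_{d+1}$ be $\neg H$ or $H\vee H'$. Here $H$ and $H'$ are each the conjunction of two copies of $A_d$, and all copies have disjoint variables. None of these formulas is constant. By depth reduction [Spira, 1971], every formula of size $s$ is equivalent to one obtained from $A_d$, with $d=O(\log s)$, by substituting literals and constants for variables.

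A *realization* of a formula $A$ on $t_d$ consists of a description $K$, a variable $v(q)$ for each primitive $q$ of $K$, and a label $0$, $1$ or $*$ for each fact "$y\in q$". A truth assignment $\alpha$ turns the labels into an example, by reading each $*$ on $q$ as $\alpha(v(q))$. We require that this example satisfy $K$ exactly when $\alpha$ satisfies $A$.

We realize $A_d$ on $t_d$ by induction. For $A_0$, use one primitive labeled $*$.

Given a realization of $A_d$, we obtain realizations $C$ of $H$ and $C'$ of $H'$ on $t_d$ by conjoining copies with disjoint primitives. In any copy of $t_d$ we can *force* $C$ to be true or false, by replacing its stars with the values of an assignment that satisfies or falsifies $H$. We can force $C'$ independently. Choose the arguments of $G$ as follows.

- For $\neg z_{ij}$, put $C$ in argument $i$.
- For $z_{ij}\vee z_{i'j'}$ with $i\ne i'$, put $C$ in argument $i$ and $C'$ in argument $i'$.
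- For $z_{ij}\vee z_{ij'}$, where $j\neq j'$, put $C\sqcap C'$ in argument $i$. Force $C'$ true in copy $j$ and $C$ true in copy $j'$.

Put a fresh primitive in every other argument. Keep the stars of $C$ only in copy $j$, and those of $C'$ only in copy $j'$. Give each remaining variable of $f$ the value prescribed by the restriction, by forcing or by labeling a fresh primitive with a constant. Label all facts outside the copies 0.

This realizes $A_{d+1}$ on $t_{d+1}$ and multiplies the size of the description by a constant. So $A_d$ has a realization $K_d$ of size $2^{O(d)}$.

For the reduction, introduce a primitive $q_\ell$ for each primitive $q$ of $K_d$ and each literal or constant $\ell$. Map $x$ to the example on $t_d$ in which $q_\ell$ has the labels of $q$, with $*$ read as $\ell(x)$. This map does not depend on the target formula. If the target arises from $A_d$ by the substitution $\theta$, replace each $q$ in $K_d$ by $q_{\theta(v(q))}$. The resulting description computes the target. ■

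### 4.3 PROOF OF THE TRICHOTOMY

Suppose first that $\Lambda$ is conjunctive. Every description of $\Lambda^*$ is obtained from a description of $\Lambda$ by replacing some primitives with descriptions $\pi C$. The statement "$y\in\pi C$" is the conjunction of the functions $C[t]$ over the subframes $t$ that hang from $y$. By induction on descriptions, $\Lambda^*$ is conjunctive.

A word of $\Lambda^*$ has the form $w_1\pi w_2\pi\cdots\pi w_l$, where the $w_i$ are words of $\Lambda$. It applies $w_1$ to the top module, enters the modules that hang from the individuals reached, applies $w_2$ to those, and so on. It accepts if none of these applications rejects.

**(a)** Suppose $w_1\pi\cdots\pi w_l$ and $w'_1\pi\cdots\pi w'_{l'}$ meet at an individual $y$. Only one sequence of modules leads to $y$, so $l=l'$. In the $i$-th of these modules, $w_i$ and $w_i'$ both reach the individual from which the next module hangs, or $y$ itself if $i=l$. Since $\Lambda$ is coherent, $w_i$ and $w'_i$ are compatible for every $i$.

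Now take any frame that both long words accept. By induction on $i$, they enter the same modules at stage $i$ and reach the same individuals in them. So $\Lambda^*$ is coherent, and Theorem 1 applies.

**(b)** Take words $u,v$ of $\Lambda$ that meet but are not compatible. After exchanging them if necessary, there are frames $a,b$ accepted by both, with individuals

$$y_a\in R_u(a)\cap R_v(a),\qquad y_b\in R_u(b)\setminus R_v(b).$$

Call $y_a$ and $y_b$ the *exits* of $a$ and $b$. Let $e(x)$ have modules $M_1,\ldots,M_{n+1}$, each after the first hanging from the exit of the one before. For $i\le n$, let $M_i$ be $a$ if $x_i=0$ and $b$ if $x_i=1$. Let $M_{n+1}$ be $a$, and let all primitives be empty.

Given $I$, put $w_i=v$ for $i\in I$ and $w_i=u$ otherwise. The chain $w_1\pi\cdots w_n\pi\,\texttt{NOTHING}$ fails exactly when it enters $M_{n+1}$. This happens exactly when $x_i=0$ for all $i\in I$, which gives condition (i) of Lemma 3.

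An arbitrary chain $w_1\pi\cdots\pi w_lE$ fails exactly when, for some $j\le\min(l,n+1)$:

- each $w_i$ with $i<j$ accepts $M_i$ and reaches its exit; and
- either $w_j$ rejects $M_j$, or $j=l$ and $w_lE$ fails on $M_l$.

Each condition on a single module depends on at most one bit of $x$, and can be evaluated for both values of that bit. We obtain a DNF formula with at most $n+1$ terms, which gives condition (ii).

**(c)** Take $D(q_1,\ldots,q_k)$ and $a$ such that $D[a]$ is not conjunctive. Let $t_0=a$, and form $t_{d+1}$ by hanging one copy of $t_d$ from each individual of $a$. Then $G=D(\pi q_1,\ldots,\pi q_k)$ and $f=D[a]$ form a gate, and Lemma 4 applies.

The last two assertions of the theorem follow from the results quoted in Section 2.4. ■

### 4.4 C-CLASSIC IS MAXIMAL

Let $\mathcal K$ be the class of trees in which each edge carries one role from a finite set $\Sigma$. Individuals may also carry names and numbers. The frames of $\Lambda^*$ are then the trees over $\Sigma\cup\{\texttt{part}\}$. A constructor is *downward* if its value at an individual is determined by the subtree rooted there and by the values of its arguments on that subtree.

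**Corollary 1** *Assume factoring is hard. Let $\Phi$ consist of downward constructors and contain* `ALL` *for every role in $\Sigma$. Then $(\Phi,\mathcal K)^*$ is pac-learnable if and only if every $F\in\Phi$ has the form*

$$F(C_1,\ldots,C_k)\equiv T\sqcap\rho_{1}C_{i_1}\sqcap\cdots\sqcap\rho_{h}C_{i_h},$$

*where $T$ is a test, the indices $i_1,\ldots,i_h$ are distinct, and each $\rho_j$ is a possibly empty string of* `ALL`*s.*

**Proof:** If the nesting is learnable, $(\Phi,\mathcal K)$ is coherent by Theorem 2. Let $T=F(\texttt{THING},\ldots,\texttt{THING})$. The view $(F,i)$ accepts exactly the trees that satisfy $T$. If it never reaches anything, then $(F,i)C\equiv T$. Otherwise it reaches some $y$ in some tree. The string $\rho$ of `ALL`s along the path to $y$ also reaches $y$, and it accepts every tree. Coherence gives $(F,i)C\equiv T\sqcap\rho C$. Equation (2) now gives the stated form.

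Conversely, suppose every $F$ has this form. Since the constructors are downward, the equivalences hold at every individual, so the logic is conjunctive. Each word either never reaches anything or, wherever it accepts, reaches exactly the individuals at the end of one fixed sequence of roles. Words that meet have the same sequence, so the logic is coherent. ■

Thus `ALL` over the transitive closure of a role cannot be added. Neither can the constructor `(AND (ALL r C) (ALL s C))`, although it adds only succinctness.

Constructors that are not downward are covered by Theorem 2 itself. With inverse roles, for example, the word "all `r`, then all inverse `r`" meets the empty word. The two differ at a root that has no `r`-filler, so the logic is not coherent.

## 5 LOGICS THAT NEED NOT CONTAIN ALL

### 5.1 ONE-STEP CONSTRUCTORS

Fix a possibly infinite set of *shapes*. Each shape has finitely many *slots*, and at least one shape has none. In this section a frame gives each individual a shape and a filler for each slot. An individual without slots is a *leaf*. In an ordinary knowledge base, an individual's shape records its own data and the roles that link it to each filler.

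A constructor $F$ is *one-step* if its value at an individual of shape $\tau$ is a Boolean function $f_{F,\tau}$ of the statements "the filler of slot $j$ is in argument $i$". This is essentially the notion of a predicate lifting [Pattinson, 2003]. It covers `ALL`, `SOMEC`, qualified number restrictions, percentages and modular counting, over any Boolean combination of roles.

Boolean connectives need no separate analysis. A conjunctive one adds nothing to `AND`. Any other yields negation or disjunction when some arguments are fixed, and hence yields all formulas.

Call $\Phi$ *conjunctive* if every $f_{F,\tau}$ is. The logic is then conjunctive. The view $\gamma=(F,i)$ *accepts* $\tau$ if $f_{F,\tau}$ is not constantly false. It then *selects* the set $S_\gamma(\tau)$ of slots whose fillers are required to be in argument $i$.

A word $w=\gamma_1\cdots\gamma_d$ *follows* a path $y_0,\ldots,y_l$ from the root, where $l\le d$, if each $\gamma_i$ with $i\le l$ accepts the shape of $y_{i-1}$ and selects a slot holding $y_i$. Unwinding the definitions gives the following criterion.

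> (3) The chain $wE$ fails exactly when $w$ follows a path to some $y_l$ such that either $l<d$ and $\gamma_{l+1}$ does not accept the shape of $y_l$, or $l=d$ and $y_l$ is not in $E$.

Two views *conflict* if they select different sets in some shape that both accept. If $\gamma$ and $\gamma'$ do not conflict, then $u\gamma$ and $u\gamma'$ are compatible for every $u$.

This gives a second way to build a basis. Start with the empty word. For each kept $u$ of length less than $n_t$, choose a maximal pairwise conflicting set among the views $\gamma$ for which $u\gamma$ is live, and keep those extensions. By maximality the result is a basis, which we call the *conflict basis*. The conflict relation is a finite table that can be built into the learner, so only the size of this basis needs to be bounded.

### 5.2 LEARNING FROM TREES

Two views *overlap* if they select a common slot in some shape that both accept. They *overlap narrowly* if, in some such shape, both select the same slot and no other. A view is *optional* if it selects nothing in one shape it accepts and something in another, as `ALL` does.

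Call $\Phi$ **tame** if it is conjunctive and at least one of the following holds.

- **(T1)** No two conflicting views overlap.
- **(T2)** No view is optional, and no two conflicting views overlap narrowly.

**Theorem 3** *Let $\Phi$ be a finite set of one-step constructors, and let the frames be all trees.*

*(a) If $\Phi$ is tame, the logic is pac-learnable.*

*(b) If $\Phi$ is conjunctive but not tame, the logic is DNF-equivalent, and it is not pac-learnable unless $NP=RP$.*

*(c) If $\Phi$ is not conjunctive, the logic is formula-hard.*

**Proof:** **(a)** By Lemma 2 it suffices to bound the conflict basis $B$.

Under (T1), each individual of a positive example is reached by at most one word of $B$. This follows by induction on its depth: at most one kept word reaches its parent, and two kept extensions of that word cannot select the same slot. So $|B|$ is at most the number of individuals in $S^+$.

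Under (T2), each view in a live word selects something in some shape, and hence in every shape it accepts. Fix one positive example, with $N$ individuals. For $w\in B$, walk down from the root for $|w|$ steps. At each step move to a filler selected by the next view, choosing one whose subtree is smallest.

Call an edge *light* if the child's subtree is at most half as large as the parent's. As in [Sleator and Tarjan, 1983], a path has at most $\log_2N$ light edges. If the walk takes an edge that is not light, the current view selected that slot alone. By (T2), at most one kept extension of the preceding prefix does so. Therefore $w$ is determined by the endpoint of its walk and the views it uses on light edges, and

$$|B|\le N\,|\Gamma|^{\log_2N}=N^{1+\log_2|\Gamma|}.$$

(If $\Gamma$ is empty, then $|B|=1$.)

**(b)** For the reduction to DNF, number the individuals of each example. For each individual $y$, number $l\le n_t$, view $\gamma$ and end $E$, introduce variables with these meanings:

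- $y$ has depth $l$;
- $\gamma$ selects the $l$-th edge on the path to $y$;
- $\gamma$ does not accept the shape of $y$;
- $y$ is not in $E$.

By Lemma 1 and (3), the complement of the target is a DNF formula with $O(n_t^2n_e)$ terms in these variables.

For hardness, note that (T1) and (T2) both fail. So there are conflicting views $\gamma,\gamma'$ that overlap, and either they overlap narrowly or some view $\mu$ is optional. Let both select the slot $j_\sigma$ of the shape $\sigma$, and no other slot in the narrow case. After exchanging the views if necessary, there is a shape $\tau$ accepted by both, with a slot $j_\tau$ selected by $\gamma$ and not by $\gamma'$.

The tree $e(x)$ has a spine $y_0,\ldots,y_n$. If $x_i=0$, then $y_{i-1}$ has shape $\sigma$ and the spine continues through $j_\sigma$. If $x_i=1$, it has shape $\tau$ and the spine continues through $j_\tau$. The individual $y_n$ is a leaf, and a primitive $p$ holds everywhere except at $y_n$. Given $I$, let $\gamma_i=\gamma'$ for $i\in I$ and $\gamma_i=\gamma$ otherwise. It remains to fill the other slots with small trees that cause no rejection.

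*Narrow overlap.* Fill each of them with a path of $n$ individuals of shape $\sigma$, linked through $j_\sigma$, with leaves in all remaining slots. Every word over $\{\gamma,\gamma'\}$ of length at most $n$ accepts such a path. Use the chain $\gamma_1\cdots\gamma_n\,p$.

*An optional view.* Let $\mu$ accept the shapes $\kappa$ and $\kappa'$, selecting nothing in $\kappa$ and a slot $j$ in $\kappa'$. A *stop* is an individual of shape $\kappa$ whose fillers are leaves. Insert an individual of shape $\kappa'$ into each spine edge, continuing the spine through $j$. Fill the other slots of the $y_i$ with stops. Fill the other slots of the inserted individuals with individuals of shape $\sigma$ whose fillers are stops. Use the chain $\gamma_1\mu\cdots\gamma_n\mu\,p$. A path that leaves the spine either exhausts the word or ends when $\mu$ is applied to a stop.

In both cases the word accepts $e(x)$, and it reaches $y_n$ exactly when $x_i=0$ for all $i\in I$. This is condition (i) of Lemma 3.

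For condition (ii), observe that $e(x)$ is a sequence of $n$ pieces followed by a leaf. Piece $i$ depends only on $x_i$, and the length of its spine is fixed. By (3), a chain fails exactly when it follows the spine through some initial pieces and then fails within the next piece or at the final leaf. These are conditions on single bits, so failure is a DNF formula with at most $n+1$ terms.

**(c)** Suppose $f_{F,\tau}$ is not conjunctive. Let $t_0$ be a leaf, and let $t_{d+1}$ have a root of shape $\tau$ with a copy of $t_d$ in every slot. Together with $F$ and $f_{F,\tau}$ these form a gate, and Lemma 4 applies. ■

Condition (T2) gives learnable logics that are not coherent. One example has the two constructors "the mother exists and is in $C$" and "both parents exist and are in $C$". Adding `ALL` on an unrelated role makes this logic DNF-equivalent. So the role `part` cannot be dropped from Theorem 2.

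### 5.3 LEARNING FROM ARBITRARY KNOWLEDGE BASES

Unfolding an individual of a knowledge base into a tree has a cost exponential in the depth. We now ask when learning is polynomial in the size of the knowledge base itself, where fillers may be shared and cycles may occur.

A conjunctive $\Phi$ is *branching* if some shape has two slots that are each selected by some view. A *fork* consists of views $\gamma,\gamma'$ and shapes $\sigma,\tau$, possibly equal and accepted by both views, such that

$$S_\gamma(\tau)\ne S_{\gamma'}(\tau),\qquad S_\gamma(\tau)\neq\emptyset,\qquad S_{\gamma'}(\sigma)\neq\emptyset.$$

**Theorem 4** *Let $\Phi$ be a finite set of one-step constructors, and allow all frames.*

*(a) If $\Phi$ is conjunctive and has no fork, the logic is pac-learnable.*

*(b) If $\Phi$ is conjunctive and not branching, the conclusions of Theorem 3 hold unchanged.*

*(c) In every other case the logic is formula-hard.*

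**Proof:** **(a)** Suppose $u\gamma$ and $u\gamma'$ are live and the two views conflict in a shape $\tau$. We may assume $S_\gamma(\tau)\ne\emptyset$. Since $u\gamma'$ is live, $u$ reaches an individual of a positive example whose shape $\sigma$ has $S_{\gamma'}(\sigma)\neq\emptyset$. Since $u\gamma$ accepts that example, $\gamma$ accepts $\sigma$. This is a fork. So each word of the conflict basis has at most one kept extension, $|B|\le n_t+1$, and Lemma 2 applies.

**(b)** Each shape has at most one slot that matters. Unfold an example along these slots for $n_t+2$ steps, and fill the remaining slots with leaves. The resulting tree has polynomial size. It agrees with the example on the target and on every candidate. So the algorithm and the reduction to DNF carry over. Hardness carries over because trees are frames.

**(c)** By Theorem 3 we may assume that $\Phi$ is conjunctive, and therefore branching and with a fork. We build a *switch*, which is a piece of a frame with an entry and two exits $e_0,e_1$. It comes with two accepting words: $U_0$ reaches exactly $e_0$, while $U_1$ reaches $e_1$ and possibly $e_0$.

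Suppose two views select different nonempty sets in some shape. Name them $U_0$ and $U_1$ so that $U_1$ selects a slot that $U_0$ does not. The switch is one individual of that shape, with $e_1$ in that slot and $e_0$ in all others.

Otherwise, since $\Phi$ is branching, some view $\beta$ selects at least two slots of a shape $\kappa$. Moreover the fork has $S_{\gamma'}(\tau)=\emptyset$. Let the entry have shape $\kappa$. In one selected slot put an individual of shape $\tau$ whose slots all hold $e_1$. In every other slot put an individual of shape $\sigma$ whose slots all hold $e_0$. Take $U_0=\beta\gamma'$ and $U_1=\beta\gamma$.

Switches can simulate any deterministic automaton over $\{0,1\}$. Let the *sink* be a switch whose exits are both its own entry. For each state $s$, with successors $s0$ and $s1$, use three switches whose exits are the entries of other switches as follows.

| Switch | Exit $e_0$ | Exit $e_1$ |
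|---|---|---|
| $X_s$ | $Y_s$ | $Z_s$ |
| $Y_s$ | sink | $X_{s0}$ |
| $Z_s$ | $X_{s1}$ | $X_{s1}$ |

Encode the bit 0 as $U_0U_1$ and the bit 1 as $U_1U_0$. From $X_s$, the code of a bit $b$ reaches $X_{sb}$ and possibly the sink. Let the root be the entry of $X_s$ for the initial state $s$. Let $p$ hold everywhere except at the entries of the $X_s$ with $s$ rejecting. Then the code of a string, applied to $p$, holds exactly when the automaton accepts the string. If distinct slots must have distinct fillers, take constantly many copies of each individual and let slot $j$ point to copy $j$.

We finish as Cohen [1998] does. Represent a formula by the list of literals and constants substituted into the formula $A_d$ of Lemma 4, written in a fixed-length binary code. For each $x\in\{0,1\}^n$, an automaton with $2^{O(d)}n$ states can read this list and evaluate the formula at $x$. It stores its position, the code being read, and $O(d)$ bits of partial results. Map $x$ to the frame that simulates this automaton, and map the formula to the chain that encodes its list. ■

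## 6 LEARNING AT A FIXED DEPTH

We return to arbitrary logics, with no assumption about `ALL` or about what constructors inspect. The *depth* of a description is the nesting depth of its constructors from $\Phi$. The depth-$d$ fragment has *bounded width* if there is a constant $c$ such that, for every $D$ of depth at most $d$ and every frame $a$, the function $D[a]$ is a conjunction of clauses of at most $c$ unnegated facts.

**Theorem 5** *Let $\Lambda$ be a logic whose frames are recursively enumerable, and fix $d$. If the depth-$d$ fragment has bounded width, it is pac-learnable. Otherwise $q(n)$-term DNF reduces to it for some $q(n)\to\infty$, so under the local generator assumption it is not predictable.*

**Proof:** Suppose the width is at most $c$. For a set $Q$ of at most $c$ primitives, let $D_Q$ be $D$ with all other primitives replaced by `THING`. By monotonicity, $D$ implies $D_Q$. If $D$ fails, then one of its clauses fails, and $D_Q$ fails when $Q$ is the set of primitives in that clause. So $D$ is equivalent to the conjunction of the $D_Q$.

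After nested `AND`s are flattened and repeated conjuncts deleted, there are only constantly many descriptions of depth at most $d$ over $c$ primitives. Hence the target is a conjunction drawn from a known list of $O(n_e^c)$ descriptions of constant size. As in Valiant's [1984] algorithm for $k$-CNF, return the conjunction of those that hold of all positive examples. It is consistent, and Occam's razor applies.

Now suppose the width is not bounded. Assume first that every $D[a]$ in the fragment is monotone. Then for every $q$, some $D[a]$ has a restriction that is the disjunction of $q$ distinct facts "$y_j\in p_{i_j}$".

Map $x$ to the following example on $a$. The primitives $p_i$ take the values prescribed by the restriction, and the $q$ free facts are true. For each $j\le q$ and each literal $\ell$, a new primitive $p_{j,\ell}$ has the value $\ell(x)$ at $y_j$ and is true elsewhere.

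Given a $q$-term DNF formula, replace each $p_i$ in $D$ by its conjunction with all $p_{j,\ell}$ such that $i_j=i$ and $\ell$ occurs in term $j$. The $j$-th free fact now has the value of term $j$, and the other facts are unchanged. So the new description computes the formula, and it has the same depth as $D$. (Giving each term its own individual is the device used for multiple-instance learning by Auer *et al.* [1998].)

Let $q(n)$ be the largest $q$ for which exhaustive search finds such a description, frame and restriction within $n$ steps. Then $q(n)\to\infty$, and the reduction takes polynomial time.

Finally, if some $D[a]$ is not monotone, apply the same construction to a restriction $\neg z$. It computes the negation of any term, on examples that do not depend on the term. Conjunctions of these descriptions compute the complement of any DNF formula. ■

For one-step constructors, this criterion can be read off the functions $f_{F,\tau}$. If they are all monotone with minimal clauses of length at most $c$, where $c\ge1$, then depth $d$ has width at most $c^d$. If there is no such $c$, depth one is already hard.

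## 7 CONCLUDING REMARKS

We have characterized the description logics with `ALL` that are pac-learnable from individuals, and have given matching classifications for one-step constructors and for fixed depth. Table 1 applies the results to some familiar cases. Several of its entries were known in related models (Section 2.4). The theorems also settle every other choice of constructors in these settings.

**Table 1:** Learnability from individuals. Every logic includes `AND`. Except in the third row, each filler is linked by one role.

| Constructors | Trees | All knowledge bases | Fixed depth |
|---|---|---|---|
| `ALL` on one role, tests | learnable | learnable | learnable |
| `ALL` on two or more roles, tests | learnable | formula-hard | learnable |
| `ALL` on a role and a proper subrole | DNF-equivalent | formula-hard | learnable |
| "all but at most one filler" | formula-hard | formula-hard | learnable |
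| `SOMEC`, or "most fillers" | formula-hard | formula-hard | as hard as $\omega(1)$-term DNF |

The results justify two choices made by Cohen and Hirsh, under the stated hardness assumptions. At unbounded depth, their language admits no downward extension beyond tests and abbreviations. On general knowledge bases, the cost of their abstraction step cannot be made polynomial in the depth.

Two cases are not classified here. One is learning from descriptions, or from incompletely known individuals, where labels are determined by entailment. The other is learning at unbounded depth in logics that lack an unconstrained `ALL` role and also have constructors that are not one-step.

## References

(Alekhnovich *et al.*, 2008) M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, and T. Pitassi. The complexity of properly learning simple concept classes. *Journal of Computer and System Sciences*, 74(1), 2008.

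(Auer *et al.*, 1998) P. Auer, P. Long, and A. Srinivasan. Approximating hyper-rectangles: learning and pseudorandom sets. *Journal of Computer and System Sciences*, 57(3), 1998.

(Bezhanishvili *et al.*, 2026) N. Bezhanishvili, B. ten Cate, A. Ganguly, and A. Meier. Modal fragments. arXiv:2603.05055, 2026.

(Blumer *et al.*, 1987) A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 24(6), 1987.

(Cohen, 1998) W. W. Cohen. Hardness results for learning first-order representations and programming by demonstration. *Machine Learning*, 30, 1998.

(Cohen and Hirsh, 1994a) W. W. Cohen and H. Hirsh. Learning the CLASSIC description logic: theoretical and experimental results. In *Proceedings of KR*, 1994.

(Cohen and Hirsh, 1994b) W. W. Cohen and H. Hirsh. The learnability of description logics with equality constraints. *Machine Learning*, 17, 1994.

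(Dalmau, 1999) V. Dalmau. Boolean formulas are hard to learn for most gate bases. In *Proceedings of ALT*, 1999.

(Daniely and Vardi, 2021) A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *Proceedings of COLT*, 2021.

(Frazier and Pitt, 1996) M. Frazier and L. Pitt. CLASSIC learning. *Machine Learning*, 25, 1996.

(Funk *et al.*, 2026) M. Funk, J. C. Jung, and T. Voellmer. Bounded fitting for expressive description logics. arXiv:2605.07452, 2026.

(Haussler, 1988) D. Haussler. Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence*, 36(2), 1988.

(Haussler, 1989) D. Haussler. Learning conjunctive concepts in structural domains. *Machine Learning*, 4(1), 1989.

(Kearns and Valiant, 1994) M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41(1), 1994.

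(Kietz, 1993) J.-U. Kietz. Some lower bounds for the computational complexity of inductive logic programming. In *Proceedings of ECML*, 1993.

(Pattinson, 2003) D. Pattinson. Coalgebraic modal logic: soundness, completeness and decidability of local consequence. *Theoretical Computer Science*, 309, 2003.

(Pitt and Warmuth, 1990) L. Pitt and M. Warmuth. Prediction-preserving reducibility. *Journal of Computer and System Sciences*, 41(3), 1990.

(Sleator and Tarjan, 1983) D. Sleator and R. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3), 1983.

(Spira, 1971) P. M. Spira. On time-hardware complexity tradeoffs for Boolean functions. In *Proceedings of the Fourth Hawaii International Conference on System Sciences*, 1971.

(ten Cate, 2026) B. ten Cate. Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961, 2026.

(ten Cate *et al.*, 2024a) B. ten Cate, M. Funk, J. C. Jung, and C. Lutz. On the non-efficient PAC learnability of conjunctive queries. *Information Processing Letters*, 183, 2024.

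(ten Cate *et al.*, 2024b) B. ten Cate, R. Koudijs, and A. Ozaki. On the power and limitations of examples for description logic concepts. In *Proceedings of IJCAI*, 2024.

(Valiant, 1984) L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11), 1984.
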